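# Single-frequency sufficientness postulates for Gibbs-type priors with at least four species

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bacallado, Battiston, Favaro and Trippa derived Gibbs-type priors from three assumptions. Every partition is possible; the probability of a new species depends only on the sample size $n$ and the number $k$ of observed species; and the probability of each observed species depends only on $n$, $k$ and its frequency. We show that, for almost surely discrete species sampling models with at least four species, a small part of the third assumption is enough. If it holds for one fixed frequency, for instance for singletons only, then the prior is of Gibbs type with index in $[-\infty,1)$. It need only hold on a set of sample sizes with divergent reciprocal sum. An explicit example shows that four species cannot be replaced by three. We also find all almost surely discrete models satisfying the third assumption alone. With at least five species, we show that it suffices to impose that assumption, for all frequencies, at infinitely many sample sizes.

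*Key words and phrases:* Bayesian nonparametrics, exchangeable partitions, Gibbs-type priors, Johnson's sufficientness postulate, moment sequences, predictive probabilities, species sampling models.

## 1. INTRODUCTION

Bayesian nonparametric inference on the composition of a population starts from a prior on discrete distributions. The usual framework is that of the species sampling models of Pitman [14]. These are random probability measures $P=\sum_{i\ge1}\xi_i\delta_{X_i^*}$ whose labels $X_i^*$ are independent draws from a nonatomic distribution, independent of the weights. Throughout the paper the weights $\xi_i\ge0$ sum to one almost surely. The number of positive weights is denoted by $T\le\infty$.

A sample from $P$ displays $k$ species with frequencies $\lambda=(\lambda_1,\dots,\lambda_k)\in\mathbb N^k$, where $\mathbb N=\{1,2,\dots\}$. Its size is $n=|\lambda|=\sum_i\lambda_i$. Each partition of the sample with these block sizes has probability

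$$p(\lambda)=\mathbb E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\xi_{i_1}^{\lambda_1}\cdots\xi_{i_k}^{\lambda_k}.\tag{1}$$

This is the exchangeable partition probability function (EPPF). With $e_i$ the $i$-th unit vector, the next observation is new with probability $g(\lambda)=p(\lambda,1)/p(\lambda)$, and belongs to the $i$-th observed species with probability $f_i(\lambda)=p(\lambda+e_i)/p(\lambda)$.

A sufficientness postulate selects a prior by declaring which features of the sample these probabilities may use. The idea is due to Johnson [9]. It was carried over to the Dirichlet process by Regazzini [15] and Lo [13], and to the two parameter Poisson-Dirichlet process by Zabell [18]. Bacallado, Battiston, Favaro and Trippa [2, Proposition 1] obtained the Gibbs-type priors of Gnedin and Pitman [8] from the following assumptions:

- A1) $p(\lambda)>0$ for every $\lambda$;
- A2) $g(\lambda)$ depends only on $(n,k)$;
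- A3) $f_i(\lambda)$ depends only on $(n,k,\lambda_i)$.

De Blasi et al. [5, Proposition 1] characterize Gibbs-type priors through A2) alone; see also the recent review [12]. Lee et al. [11] treat predictive weights proportional to a function of the frequency. Postulates for feature models and for measure-valued urns appear in [4] and [17]. To our knowledge, the existing postulates for Gibbs-type priors all constrain either the probability of a new species or the probabilities of the observed species of every frequency.

Here we discard A1) and A2), and keep A3) for a single frequency $r$ and for only some sample sizes. When $T\ge4$ almost surely, this still characterizes Gibbs-type priors. For example, it is then enough that, for prime $n$, the probability of meeting a specified singleton again be a function of $n$ and $k$. The condition $T\ge4$ is sharp. Table 1 compares our postulates with the closest earlier ones.

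**TABLE 1.** *Postulates leading to Gibbs-type priors. A set of integers is large if its reciprocals have infinite sum.*

| Source | Support | Assumption on $g$ | Frequencies in A3) | Sample sizes |
|---|---|---|---|---|
| De Blasi et al. [5] | not specified | A2) | none | all |
| Bacallado et al. [2] | A1) | A2) | all | all |
| Proposition 1 | $T\ge4$ | none | one | any large set |
| Proposition 3 | $T\ge3$ | none | two consecutive | any large set |
| Proposition 5 | $T\ge5$ | none | all | any infinite set |

Section 2 recalls what we need about Gibbs-type priors. Section 3 presents the single-frequency postulate, its sharpness and its consequences. Section 4 treats sparse sets of sample sizes, and Section 5 lists open questions. Complete proofs are in the supplementary material that follows.

## 2. A SHORT ACCOUNT OF GIBBS-TYPE PRIORS

For $-\infty<\alpha<1$ put $w_\alpha(j)=j-\alpha$, and put $w_{-\infty}(j)=1$. Let
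$$W_\alpha(\lambda)=\prod_i\prod_{j=1}^{\lambda_i-1}w_\alpha(j).$$
A real function $q$ on $\mathbb N^k$ has *type $\alpha$* if $q(\lambda)/W_\alpha(\lambda)$ depends only on $|\lambda|$. Multiplying $w_\alpha$ by a positive constant does not change this notion. The model $P$ is of *Gibbs type* with index $\alpha\in[-\infty,1)$ if $p$ has type $\alpha$ on every $\mathbb N^k$, that is, if $p(\lambda)=V_{n,k}W_\alpha(\lambda)$.

Gnedin and Pitman [8, Theorem 12] identified these models. They are the $\alpha$-stable Poisson-Kingman models if $0<\alpha<1$, and the mixtures of Dirichlet processes over the total mass if $\alpha=0$. If $-\infty<\alpha<0$, they are the mixtures over $T$ of symmetric Dirichlet laws with parameter $|\alpha|$. If $\alpha=-\infty$, the $T$ species are equally frequent. With $T$ unbounded, this last case satisfies A1)–A3), so it has to be admitted in the statement of [2] as well.

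Define the operators
$$Uq(\lambda)=\sum_iq(\lambda+e_i),\qquad Sq(\lambda)=q(\lambda,1).$$
Both preserve type $\alpha$, because $w_\alpha$ is affine and $W_\alpha(\lambda,1)=W_\alpha(\lambda)$. Every EPPF is symmetric and obeys the addition rule
$$p=Up+Sp.\tag{2}$$
By (1), $p$ is positive throughout $\mathbb N^k$ if $\Pr[T\ge k]>0$, and vanishes there otherwise.

For an affine function $w$ and $k\ge2$, set
$$E_wq(\lambda)=w(\lambda_2)\,q(\lambda+e_1)-w(\lambda_1)\,q(\lambda+e_2).$$
A symmetric $q$ has type $\alpha$ if and only if $E_{w_\alpha}q=0$. Indeed, this equation says that $q/W_\alpha$ is unchanged when one unit is moved between two entries. The criterion is standard; see, e.g., [1, Lemma 3.3]. It also shows that a positive function of two or more variables has at most one type.

## 3. SUFFICIENTNESS POSTULATES AT A SINGLE FREQUENCY

Fix $r\ge1$. We say that $P$ is *$r$-sufficient at $(n,k)$* if
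$$\frac{p(\mu,r+1)}{p(\mu,r)}$$
is the same for all $\mu\in\mathbb N^{k-1}$ with $|\mu|=n-r$. In words, among samples of size $n$ with $k$ species, the probability of a specified species seen $r$ times does not depend on the other frequencies. The condition is void if $\Pr[T\ge k]=0$, and automatic if $k\le2$. Assumption A3) requires it for all $r$, $n$ and $k$.

Call $I\subseteq\mathbb N$ *large* if $\sum_{n\in I}1/n=\infty$. Our main result is the following.

**PROPOSITION 1.** *Let $r\ge1$ and $k_0\ge4$, and let $P$ be a species sampling model with $\Pr[T\ge k_0]>0$. The following are equivalent:*

*i) for each $k\ge k_0$, $P$ is $r$-sufficient at $(n,k)$ for a large set of $n$, which may depend on $k$;*

*ii) conditionally on $T\ge k_0$, $P$ is of Gibbs type with some index $\alpha\in[-\infty,1)$.*

*In particular, if $T\ge4$ almost surely, then i) with $k_0=4$ holds if and only if $P$ is of Gibbs type.*

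When $T=\infty$ almost surely, $k_0$ is arbitrary. The postulate may then be waived for all samples with fewer than any prescribed number of species.

The classical argument starts from $g+\sum_if_i=1$ and deduces that $f_i$ is affine in $\lambda_i$. It is unavailable here, since most terms of this sum are unconstrained. The proof has three main ingredients instead:

i) A sample with two species of frequency $r$ can be enlarged in two orders. Comparing them shows, for each $k$, that either A2) holds on such samples or the predictive probabilities obey a rigid recursion.

ii) A posterior variance identity removes the unwanted solutions of that recursion. This yields the Gibbs form for large $k$.

iii) The Gibbs form passes from $k+1$ species to $k$ species when $k\ge4$. Positivity of the EPPF excludes a further family of formal solutions at this stage.

The last step can fail for $k=3$.

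**PROPOSITION 2.** *For every $r\ge1$ there is a species sampling model with $3\le T\le6$ that is $r$-sufficient at every $(n,k)$ and is not of Gibbs type. Hence Proposition 1 is false for $k_0=3$.*

In this model the weights are uniform on the simplex given $T=4$, $5$ or $6$. Given $T=3$, their density is proportional to
$$4-2(x_1x_2+x_1x_3+x_2x_3)-3x_1x_2x_3.\tag{3}$$
A second, adjacent frequency removes all such exceptions.

**PROPOSITION 3.** *Let $\Pr[T\ge3]>0$. Suppose that, for each $k\ge3$, $P$ is $r$-sufficient at $(n,k)$ for a large set of $n$. Suppose also that $P$ is $(r+1)$-sufficient at $(n,3)$ for a large set of $n$. Then $P$ is of Gibbs type conditionally on $T\ge3$.*

*Consequently, a species sampling model satisfies A3) if and only if either $T\le2$ almost surely or it is of Gibbs type conditionally on $T\ge3$.*

This determines the role of the other assumptions in [2]. Under A3), the law on $\{T\le2\}$ is arbitrary. If $\Pr[T\ge3]>0$, then A2) for $k=2$ transfers the type from $\mathbb N^3$ to $\mathbb N^2$, and $P$ is of Gibbs type. The result of [2] follows with A1) weakened to $\Pr[T\ge3]>0$. This covers the bounded case left open there, in agreement with [5].

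Zabell's postulate also has a single-frequency form.

**PROPOSITION 4.** *Let $T=\infty$ almost surely and fix $r\ge1$. The probability of a specified species seen $r$ times depends only on $n$, for all samples, if and only if $P$ is a two parameter Poisson-Dirichlet process with $\alpha\in[0,1)$ and $\theta>-\alpha$.*

This is related to the characterization by deletion of a block due to Gnedin, Haulk and Pitman [7]. Their hypothesis is a factorization of the EPPF for every size of the deleted block.

## 4. SUFFICIENTNESS POSTULATES AT SPARSE SAMPLE SIZES

When all frequencies are constrained, the sample sizes may be arbitrarily sparse.

**PROPOSITION 5.** *Let $\Pr[T\ge5]>0$. Suppose that there are infinitely many $n$ such that $P$ is $r$-sufficient at $(n,k)$ for all $r\ge1$ and all $k\ge5$. Then $P$ is of Gibbs type conditionally on $T\ge5$.*

No finite set of sample sizes would do. To see this, fix $n\ge3$ and consider the law of the ranked weights of a Dirichlet process. Choose a nonzero function $h$ of these weights, with $|h|\le1/2$, orthogonal to the finitely many sums in (1) with $|\lambda|\le n+1$. Tilting the law by $1+h$ leaves the predictive probabilities unchanged up to size $n$.

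If the tilted model were of Gibbs type, its index would be $0$, so it would be a mixture of Dirichlet processes. The total mass of a Dirichlet process is the almost sure limit of the number of observed species divided by the logarithm of the sample size [10]. Absolute continuity would therefore force the mixture to be the original process, contradicting $h\ne0$.

## 5. DISCUSSION

For populations with at least four species, a judgement about the species of one frequency determines the form of all predictive probabilities. Equivalently, under any such prior outside the Gibbs class, and for every $r$, the prediction for a species seen $r$ times must sometimes use more than $n$ and $k$.

Some questions remain open. We do not know whether largeness is necessary in Proposition 1. We have not classified the three-species exceptions, and we do not claim that the number five in Proposition 5 is optimal.

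It would also be natural to allow a diffuse component, as in the contaminated priors of [3]. New solutions then appear. Give $M$ atoms and a diffuse part the Dirichlet$(\gamma,\dots,\gamma,\gamma_0)$ weights. A species seen $r\ge2$ times has predictive probability $(r+\gamma)/(n+M\gamma+\gamma_0)$. The model is not of Gibbs type, since it allows any number of species but at most $M$ repeated ones.

## SUPPLEMENTARY MATERIAL

Throughout, $T^*=\sup\{k:\Pr[T\ge k]>0\}$.

### S.1. Moment functions

A *moment function* on $\mathbb N^\ell$ is a function $\lambda\mapsto\int\prod_ix_i^{\lambda_i-1}\,\nu(dx)$, where $\nu$ is a finite signed measure on $(0,1]^\ell$. This class contains the constants and the functions $1/\lambda_i$. It is closed under linear combinations, products, shifts $\lambda\mapsto\lambda+e_i$ and fixing variables. By (1), $p$ is a moment function on $\mathbb N^k$, with measure
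$$\nu_k=\mathbb E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\xi_{i_1}\cdots\xi_{i_k}\,\delta_{(\xi_{i_1},\dots,\xi_{i_k})}.$$

For $\ell=1$ we speak of a *moment sequence*, and let the index start at any integer. A *moment ratio* is a quotient of moment sequences with positive denominator. Moment ratios are closed under linear combinations, products and shifts.

**LEMMA 1.**

*a) A moment sequence that vanishes on a large set is identically zero. Hence a moment ratio is either identically zero or nonzero on a large set.*

*b) Let $F$ and $G>0$ be moment functions. If $F/G$ is constant on $\{|\lambda|=m\}$ for a large set of $m$, then it is so for every $m$.*

*c) Let $q$ be a positive symmetric moment function on $\mathbb N^\ell$, $\ell\ge2$, and let $w\not\equiv0$ be affine. Suppose that $E_wq(\lambda)=0$ whenever all entries of $\lambda$ are at least $r$ and $|\lambda|$ lies in a given large set. Then $w$ is a multiple of some $w_\alpha$, and $q$ has type $\alpha$.*

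*Proof.* a) This is the classical argument for the Müntz-Szász theorem [16, Theorems 15.23 and 15.26]. The function $z\mapsto\int x^z\nu(dx)$ is bounded and continuous on $\operatorname{Re}z\ge0$, and analytic in the interior. Unless it vanishes identically, its zeros there satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$. A large set of integers violates this condition. For the second claim, the complement of a set that is not large is large.

b) If $|\lambda|=|\lambda'|$, apply a) to
$$t\mapsto F(\lambda+te_1)G(\lambda'+te_1)-F(\lambda'+te_1)G(\lambda+te_1),\qquad t\ge0.$$

c) The function $E_wq(\lambda)/(\lambda_1\lambda_2)$ is a moment function. Applying a) to each variable in turn gives $E_wq=0$ everywhere. Since $q>0$, $w$ has a constant strict sign on $\mathbb N$. Being affine, it is a multiple of some $w_\alpha$, and the criterion of Section 2 applies. ∎

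**LEMMA 2.** *If $T>k$ almost surely and $p$ has type $\alpha$ on $\mathbb N^{k+1}$, then $p$ has type $\alpha$ on $\mathbb N^k$.*

*Proof.* Iterating (2) gives $p=\sum_{j<J}U^jSp+U^Jp$ on $\mathbb N^k$. Each $U^jSp$ has type $\alpha$. Moreover,
$$U^Jp(\lambda)=\int\Big(\sum_ix_i\Big)^J\prod_ix_i^{\lambda_i-1}\,\nu_k(dx)\longrightarrow0,$$
because $\sum_ix_i<1$ almost everywhere for $\nu_k$. ∎

### S.2. A fixed number of observed species

Part a) of the next lemma is a moment analogue of the neutrality characterizations of the Dirichlet distribution; see Fabius [6]. Parts b) and c) provide the passage from $k+1$ species to $k$.

**LEMMA 3.** *Let $q$ and $R$ be moment functions on $\mathbb N^\ell$, $\ell\ge3$, with $q$ positive and symmetric. Suppose that, for some sequences $\varphi$ and $h$ and with $m=|\lambda|$,*
$$q(\lambda+e_i)=\varphi_m\,q(\lambda)\quad\text{whenever }\lambda_i=r,\tag{4}$$
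$$h_m\,q(\lambda)-Uq(\lambda)=R(\lambda)\quad\text{for all }\lambda.\tag{5}$$

*a) If $R=0$, then $q$ has type $\alpha$ for some $\alpha\in[-\infty,1)$.*

*b) If $\ell\ge4$ and $R$ is positive of type $\alpha$, then $q$ has type $\alpha$.*

*c) Statement b) remains true for $\ell=3$ if (4) also holds for $r+1$, with some other sequence in place of $\varphi$.*

*Proof.* Let $\Lambda$ be the set of vectors with all entries at least $r$. In b) and c) put $w=w_\alpha/w_\alpha(r)$, and in a) put $w=1$. Let $W(\lambda)=\prod_i\prod_{j<\lambda_i}w(j)$. On $\Lambda$ define
$$Q(\lambda)=q(\lambda)\Big/\prod_{j=\ell r}^{m-1}\varphi_j,\qquad L_m=h_m/\varphi_m.$$
Both $Q$ and $W$ are unchanged when an entry equal to $r$ is raised by one. Equation (5) becomes
$$L_mQ-UQ=c_mW,\tag{6}$$
where $c_m=0$ in a), and $c_m>0$ in b) and c). Put $d_m=L_{m+1}-L_m$ and $\kappa_m=c_{m+1}-c_m$. The sequence $(L_m)_{m\ge\ell r}$ is a moment ratio, since it equals $(R+Uq)(\lambda)/q(\lambda+e_\ell)$ at $\lambda=(m-(\ell-1)r,r,\dots,r)$.

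Fix $s\ge r$ and a number $v$. For $\lambda\in\Lambda$ with $\lambda_\ell=s$, let $Z(\lambda)=Q(\lambda+e_\ell)-vQ(\lambda)$. Subtracting $v$ times (6) at $\lambda$ from (6) at $\lambda+e_\ell$ gives
$$Q(\lambda+2e_\ell)-(v+d_m)Q(\lambda+e_\ell)=L_mZ(\lambda)-\sum_{i<\ell}Z(\lambda+e_i)-\big(c_{m+1}w(s)-vc_m\big)W(\lambda).\tag{7}$$
For $s=r$ and $v=1$ we have $Z=0$, so
$$Q(\lambda+2e_\ell)=(1+d_m)Q(\lambda)-\kappa_mW(\lambda)\qquad(\lambda_\ell=r).\tag{8}$$
If also $\lambda_{\ell-1}=r$, comparing (8) at $\lambda$ and at $\lambda+e_{\ell-1}$ yields
$$(d_{m+1}-d_m)\,Q(\lambda)=(\kappa_{m+1}-\kappa_m)\,W(\lambda)\qquad(\lambda_{\ell-1}=\lambda_\ell=r).\tag{9}$$
Such a $\lambda$ exists for every $m\ge\ell r$.

*Case 1: $d_m=d$ is constant.* By (9), this always happens in a). Also by (9), $\kappa_m=\kappa$ is constant. Put $v(s)=1+d(s-r)$. We claim that, for suitable numbers $z_s(m)$,
$$Q(\lambda+e_i)=v(s)Q(\lambda)+z_s(m)W(\lambda)\qquad(\lambda\in\Lambda,\ \lambda_i=s).\tag{10}$$
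By symmetry we may take $i=\ell$. The claim holds for $s=r$ with $z_r=0$. It passes from $s$ to $s+1$ by (7) with $v=v(s)$, because $\sum_{i<\ell}w(\lambda_i)$ depends only on $m-s$.

In a), this induction gives $z_s(m)=0$ throughout. Then $E_vq=0$ on $\Lambda$, and Lemma 1c) proves a).

In b) and c), compare (10), for $i=\ell$, at $\lambda=(a,r,\dots,r,s)$ and at $\lambda+e_{\ell-1}$. This shows that $z_s(m)=z_s$ does not depend on $m$. Substituting (10) in (6) gives
$$b\,\frac{Q(\lambda)}{W(\lambda)}=c_m+\sum_iz_{\lambda_i},\qquad b=L_m-\sum_iv(\lambda_i)=L_{\ell r}-\ell.\tag{11}$$
Taking $\lambda=(r,\dots,r)$ shows that $b>0$. Computing $Q(\lambda+e_1+e_2)$ from (10) in both orders gives
$$z_s\big(v(t)-w(t)\big)=z_t\big(v(s)-w(s)\big),\qquad s,t\ge r.$$

Suppose $v\ne w$. Then $v(s)-w(s)$ is a nonzero multiple of $s-r$, so $z_s=(s-r)z_{r+1}$.

Suppose $v=w$. By (10), raising an entry $s$ by one changes $Q/W$ by $z_s/w(s)$. Comparison with (11) gives
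$$z_{s+1}=\big(1+b/w(s)\big)z_s-\kappa.$$
Here $\kappa\ge0$, since $c_m$ is affine and positive for all $m\ge\ell r$. By induction, $z_s\le-\kappa(s-r)$. If $\kappa>0$, the increments $z_s/w(s)$ for $s>r$ are negative and bounded away from zero, because $w$ is affine. Then $Q(s,r,\dots,r)<0$ for large $s$, which is impossible. Hence $\kappa=0$, and all $z_s$ vanish.

In either event, (11) shows that $Q/W$ depends only on $m$. Thus $E_wq=0$ on $\Lambda$, and $q$ has type $\alpha$ by Lemma 1c).

*Case 2: $d_m$ is not constant and $\ell\ge4$.* By Lemma 1a), $d_{m+1}-d_m\ne0$ on a large set. By (9) and Lemma 1c), $q(\cdot,r,r)$ has type $\alpha$ on $\mathbb N^{\ell-2}$. Write (5) as
$$q(\mu,s+1,t)+q(\mu,s,t+1)=h_{|\mu|+s+t}\,q(\mu,s,t)-\sum_iq(\mu+e_i,s,t)-R(\mu,s,t).\tag{12}$$
If $q(\cdot,s,t)$ has type $\alpha$, so does the right side as a function of $\mu$. For $t=r$, so does the second term on the left, by (4). Induction on $s$ shows that $q(\cdot,s,r)$ has type $\alpha$ for all $s\ge r$. Induction on $t$ then shows the same for $q(\cdot,s,t)$ for all $s,t\ge r$. Hence $E_wq=0$ on $\Lambda$, and Lemma 1c) applies.

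*Case 3: $d_m$ is not constant, under the hypotheses of c).* We have $Q(\lambda+e_3)=\gamma_mQ(\lambda)$ when $\lambda_3=r+1$, for some sequence $\gamma$. Comparing $\lambda=(a,r,r+1)$ with $\lambda+e_2$ shows that $\gamma_m=\gamma$ is constant. Then (8) reads
$$(1+d_m-\gamma)\,Q(\lambda)=\kappa_mW(\lambda)\qquad(\lambda_3=r).$$
The coefficient on the left is nonzero on a large set. So $q(\cdot,r)$ has type $\alpha$ on $\mathbb N^2$, by Lemma 1c). By (5) and induction, the same is true of $q(\cdot,s)$ for all $s\ge r$. Lemma 1c) completes the proof. ∎

### S.3. Proof of Proposition 1

For $k\ge k_0$, conditioning on $T\ge k_0$ divides $p$ on $\mathbb N^k$ by a constant. Hence ii) implies i), and for the converse we may assume that $T\ge k_0$ almost surely.

Apply Lemma 1b) to $p(\cdot,r+1)$ and $p(\cdot,r)$. It shows that $r$-sufficiency holds for every $n$. So, for finite $k$ with $k_0\le k\le T^*$, there are positive numbers $f(n,k)$ such that
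$$p(\lambda+e_i)=f(n,k)\,p(\lambda)\qquad(\lambda\in\mathbb N^k,\ |\lambda|=n,\ \lambda_i=r).\tag{13}$$
For each $k$, $f(\cdot,k)$ is a moment ratio.

*Step 1: reduction to large $k$.* Suppose that $k<T^*$ and that $p$ has type $\alpha$ on $\mathbb N^{k+1}$. Then $p$ has type $\alpha$ on $\mathbb N^k$. For $k\ge k_0$ this is Lemma 3b) with $q=p$, $h=1$ and $R=Sp$. For $k<k_0$ it is Lemma 2.

If $T^*<\infty$, then $Sp=0$ on $\mathbb N^{T^*}$. Lemma 3a) gives a type there, and the proof is complete. From now on let $T^*=\infty$. It suffices to find $\alpha$ such that $p$ has type $\alpha$ on $\mathbb N^k$ for all large $k$.

*Step 2: a dichotomy.* Fix $k\ge k_0$, and write $\varphi_n=f(n,k)$ and $\psi_n=f(n,k+1)$. Let $\lambda\in\mathbb N^k$ have $|\lambda|=n$ and $\lambda_k=r$. By (13), rule (2) at $\lambda+e_k$ reads
$$\varphi_np(\lambda)=\varphi_{n+1}\sum_{i<k}p(\lambda+e_i)+p(\lambda+2e_k)+\psi_{n+1}p(\lambda,1).$$
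By (2) at $\lambda$, the sum equals $(1-\varphi_n)p(\lambda)-p(\lambda,1)$. Therefore
$$p(\lambda+2e_k)=(\varphi_n-\varphi_{n+1}+\varphi_n\varphi_{n+1})\,p(\lambda)+(\varphi_{n+1}-\psi_{n+1})\,p(\lambda,1).\tag{14}$$
Suppose also that $\lambda_{k-1}=r$. Subtract (14) at $\lambda+e_{k-1}$ from $\varphi_{n+2}$ times (14) at $\lambda$. Using (13), we obtain
$$A_n\,p(\lambda)+B_n\,p(\lambda,1)=0,\tag{15}$$
where, for $n\ge k+2r-2$,
$$A_n=2\varphi_n\varphi_{n+2}-\varphi_{n+1}(\varphi_n+\varphi_{n+2}),$$
$$B_n=\varphi_{n+2}(\varphi_{n+1}-\psi_{n+1})-\psi_{n+1}(\varphi_{n+2}-\psi_{n+2}).$$
Call $k$ *degenerate* if $B_n=0$ for all these $n$. If $k$ is not degenerate, then $B_n\ne0$ on a large set, by Lemma 1a).

*Step 3: infinitely many $k$ are nondegenerate.* Let $q=p(\cdot,r,r)$. On $\mathbb N^\ell$ with $\ell\ge k_0$, it satisfies (4), and (2) gives
$$\big(1-2f(m+2r,\ell+2)\big)\,q-Uq=Sq,\tag{16}$$
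where $m$ is the sum of the arguments of $q$.

Take a nondegenerate $k\ge k_0+2$. By (15) and Lemma 1b), $Sq/q$ depends only on $m$ on $\mathbb N^{k-2}$. There (16) has the form (5) with $R=0$, so $q$ has some type $\alpha$ by Lemma 3a). Repeated use of Lemma 3b), with $R=Sq$, gives type $\alpha$ on $\mathbb N^\ell$ for $k_0\le\ell\le k-2$. The type on $\mathbb N^{k_0}$ is unique, so $\alpha$ does not depend on $k$. Thus $p(\cdot,r,r)$ has type $\alpha$ on $\mathbb N^\ell$ for every $\ell\ge k_0$.

Next, (2) gives
$$p(\cdot,s+1,t)+p(\cdot,s,t+1)=(1-U-S)\,p(\cdot,s,t).$$
Apply the double induction used for (12), simultaneously for all $\ell\ge k_0$. It shows that $p(\cdot,s,t)$ has type $\alpha$ on these $\mathbb N^\ell$ for all $s,t\ge r$. By Lemma 1c), $p$ has type $\alpha$ on $\mathbb N^k$ for all $k\ge k_0+2$.

*Step 4: every $k\ge k_1$ is degenerate, for some $k_1\ge k_0$.* For such $k$, (15) gives $A_n=0$. This says that $1/f(n,k)$ agrees with an affine function $L_k(n)$ for $n\ge k+2r-2$.

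Let $d$ be the slope of $L_k$, and let $\delta=L_{k+1}-L_k$. Dividing $B_{n-1}=0$ by $\varphi_{n+1}\psi_n$ gives $\delta(n)/L_k(n)=\delta(n+1)/L_{k+1}(n+1)$ for large $n$. Equivalently,
$$\delta(n)\delta(n+1)=\delta(n+1)L_k(n)-\delta(n)L_k(n+1).$$
The right side is constant, because $\delta$ and $L_k$ are affine. So $\delta$ is constant, and $\delta(\delta+d)=0$.

We now exclude $\delta=-d$, which would mean that $\psi_{n+1}=\varphi_n$ for all $n\ge k+2r-2$. Take $\lambda=(r,\dots,r)$ and $n=kr\ge k+2r-2$. Let $Y=x_1+\dots+x_k$ under the probability measure proportional to $\prod_ix_i^{r-1}\nu_k(dx)$. By (2) and (13),
$$\mathbb EY=k\varphi_n,\qquad\mathbb E[Y(1-Y)]=\sum_i\frac{p(\lambda+e_i,1)}{p(\lambda)}=k\psi_{n+1}(1-\mathbb EY).$$
Hence
$$\operatorname{Var}Y=k(\varphi_n-\psi_{n+1})(1-\mathbb EY).$$
If $\psi_{n+1}=\varphi_n$, then $Y$ is a constant $y>0$. So, almost surely, any $k$ of the positive weights sum to $y$. On $\{T>k\}$ all positive weights then equal $y/k$, and $T=k/y$. This contradicts $T^*=\infty$.

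Thus $\delta=0$, and $L_k=L$ is the same for all $k\ge k_1$. Put $v(s)=1+d(s-r)$. We claim that
$$p(\mu,s+1)=\frac{v(s)}{L(n)}\,p(\mu,s),\qquad n=|\mu|+s,\quad s\ge r,\tag{17}$$
for every $\mu$ with at least $k_1-1$ entries, one of which is at least $r$. This set of vectors is closed under raising an entry and under appending a $1$. For $s=r$, the claim is (13). If it holds for $s$, then (2) gives
$$p(\mu,s+2)=p(\mu,s+1)-\frac{v(s)}{L(n+1)}\big(p(\mu,s)-p(\mu,s+1)\big)=\frac{v(s)+d}{L(n+1)}\,p(\mu,s+1).$$
This proves (17).

Consequently $E_vp(\lambda)=0$ whenever $\lambda$ has $k\ge k_1$ entries, all at least $r$. By Lemma 1c), $v$ is a multiple of some $w_\alpha$, and $p$ has type $\alpha$ on $\mathbb N^k$ for every $k\ge k_1$. ∎

### S.4. Proofs of Propositions 2, 3 and 4

*Proof of Proposition 2.* Put $\beta=r+1$. Let $\rho_3$ be the function (3), which is positive on the simplex, and let
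$$\rho_4=40(\beta+1),\qquad\rho_5=2(\beta+1)(39\beta+28),\qquad\rho_6=12\beta(\beta+1)(4\beta+3).$$
For $M=3,\dots,6$, equip the simplex of probability vectors $(x_1,\dots,x_M)$ with the measure
$$\frac{C\rho_M}{M(M-1)(M-2)}\,dx_1\cdots dx_{M-1}.$$
Choose $C$ so that the four masses sum to one, and take the result as the law of the weights.

For $k\ge4$ only the uniform components contribute to (1), so $p$ has type $-1$ on $\mathbb N^k$. For $k\le2$, $r$-sufficiency is automatic. It remains to treat $k=3$.

Put $y=n+5$, $u=(\lambda_1+1)(\lambda_2+1)$ and $b=\lambda_3+1$. Dirichlet integrals give
$$p(\lambda)=C\,\frac{\lambda_1!\,\lambda_2!\,\lambda_3!}{(n+5)!}\,\Big[\Phi(y)-2yb(y-2-b)-(2y+3b)u\Big],\tag{18}$$
where
$$\Phi(y)=4y(y-1)(y-2)+\rho_4\,y(y-1)+\rho_5\,y+\rho_6.$$
Let $G(y)=2y^2+(16\beta+14)y+4(\beta+1)(4\beta+3)$. Expanding both sides verifies the identities
$$\Phi(y)-2y\beta(y-2-\beta)=(2y+3\beta)\,G(y),$$
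$$\Phi(y+1)-2(y+1)(\beta+1)(y-2-\beta)=(2y+3\beta+5)\,G(y).$$
So, when $\lambda_3=r$, the bracket in (18) is $(2y+3\beta)(G(y)-u)$ at $\lambda$, and it is $(2y+3\beta+5)(G(y)-u)$ at $\lambda+e_3$. Therefore
$$\frac{p(\lambda+e_3)}{p(\lambda)}=\frac{(r+1)(2n+3r+18)}{(n+6)(2n+3r+13)},$$
and the model is $r$-sufficient at every $(n,k)$.

If it were of Gibbs type, its index would be $-1$, as seen on $\mathbb N^4$. But $W_{-1}(\lambda)=\prod_i\lambda_i!$, and the bracket in (18) takes different values at $(3,1,1)$ and $(2,2,1)$. ∎

*Proof of Proposition 3.* Condition on $T\ge3$. By Lemma 1b), the hypotheses hold for all $n$. If $T^*=3$, Lemma 3a) gives a type on $\mathbb N^3$. Otherwise Proposition 1 gives a common type on all $\mathbb N^k$ with $k\ge4$, and Lemma 3c), with $q=p$, $h=1$ and $R=Sp$, extends it to $k=3$. Lemma 2 handles $k\le2$.

The final assertion follows because A3) is automatic for $k\le2$, and is unaffected by the conditioning for $k\ge3$. ∎

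*Proof of Proposition 4.* Under the two parameter process, the probability in question is $(r-\alpha)/(n+\theta)$.

Conversely, $P$ is of Gibbs type by Proposition 1, and $\alpha\in[0,1)$ because $T=\infty$. Every $k\ge4$ is degenerate, since $\varphi=\psi$. In Step 4 we therefore have $v(s)=d(s-\alpha)$ with $d>0$, and $L(n)=d(n+\theta)$ for some $\theta$.

Thus, for each $k\ge1$ and all large $n$, we have $V_{n+1,k}/V_{n,k}=1/(n+\theta)$. So $V_{n,k}=a_k/\Gamma(n+\theta)$ for these $n$, with $a_k>0$. Rule (2) gives $a_{k+1}=(\theta+k\alpha)a_k$, and in particular $\theta>-\alpha$. Hence, for each $k$ and all large $n$, $p$ equals one fixed multiple of the two parameter EPPF
$$\frac{\Gamma(\theta+1)}{\Gamma(\theta+n)}\prod_{i=1}^{k-1}(\theta+i\alpha)\;W_\alpha(\lambda).$$
Lemma 1a) extends the equality to all $n$, and $p(1)=1$ fixes the multiple. ∎

### S.5. Proof of Proposition 5

Condition on $T\ge5$, and fix a sample size $n\ge8$ at which the hypothesis holds. For $5\le k\le\min(T^*,n)$, put $m_k=n-k$. For $1\le j\le m_k+1$, let $F_k(j)>0$ be the predictive probability of a species of frequency $j$ in a sample of size $n$ with $k$ species.

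On $\mathbb N^k$, the quotient $p(\lambda)/\prod_i\prod_{j<\lambda_i}F_k(j)$ has the same value at $\lambda$ and at $\lambda+e_i$ whenever $|\lambda|=n$. These pairs connect all vectors of sum $n$ or $n+1$, so the quotient is constant on those vectors. For $k<\min(T^*,n)$, rule (2) therefore gives
$$1-\sum_iF_k(\lambda_i)=C\,u(\lambda),\qquad u(\lambda)=\prod_i\prod_{j<\lambda_i}\rho(j),\qquad|\lambda|=n,$$
where $C>0$ and $\rho=F_{k+1}/F_k$.

Write $\Delta F_k(j)=F_k(j+1)-F_k(j)$. Comparing $\lambda=\mu+e_1$ with $\lambda=\mu+e_2$, we obtain
$$\Delta F_k(\mu_2)-\Delta F_k(\mu_1)=C\,u(\mu)\big(\rho(\mu_1)-\rho(\mu_2)\big),\qquad|\mu|=n-1.\tag{19}$$
If $k=T^*<n$, the same equation holds with right side zero. Taking $\mu_2=1$ then shows that $F_k$ is affine.

Let $J_k$ be the largest $J\le m_k+1$ such that $F_k$ is affine on $\{1,\dots,J\}$. For $k<\min(T^*,n)$, equation (19) with $\mu_2=1$ shows that $\rho$ is constant on $\{1,\dots,J_k-1\}$. It also shows that $\rho(J_k)\ne\rho(1)$ if $J_k\le m_k$.

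We claim that $J_k\ge m_k-1$ for every $k$. Suppose instead that $J_k\le m_k-2$. Then $k<\min(T^*,n)$ and $J_k\ge2$. If $J_k\ge3$, then $F_{k+1}$ equals $\rho(1)F_k$ on $\{1,\dots,J_k-1\}$ but not at $J_k$. Hence $J_{k+1}=J_k-1\le m_{k+1}-2$. By increasing $k$, we may therefore assume that $J_k=2$ and $m_k\ge4$, so that $\rho(2)\ne\rho(1)$.

Now apply (19) to
$$\mu=(2,1,3,1,m_k-3,1,\dots,1)\quad\text{and}\quad\mu=(2,1,2,2,m_k-3,1,\dots,1).$$
The two values of $u(\mu)$ must agree. Their ratio is $\rho(2)/\rho(1)\ne1$, a contradiction. The claim follows.

It implies that $F_5$ is affine on $\{1,\dots,m_5-1\}$, and that $F_{k+1}$ is proportional to $F_k$ on $\{1,\dots,m_{k+1}-1\}$. So there is an affine function $w$, with $w(1)=1$, such that each $F_k$ is proportional to $w$ on $\{1,\dots,m_k-1\}$.

Let $\mathcal D$ be the set of vectors with at least five entries and with $\lambda_3,\lambda_4\ge2$. If $\lambda\in\mathcal D$ has $k$ entries and sum $n$, then $\lambda_1,\lambda_2\le n-k-1$. Hence $E_wp(\lambda)=0$; this is trivially true also when $k>T^*$.

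The operator $E_w$ commutes with $S$. It also commutes with $U$, because $w$ is affine and the two additional terms in $p(\lambda+e_1+e_2)$ cancel. Thus (2) gives
$$E_wp=(U+S)\,E_wp.$$
The set $\mathcal D$ is closed under raising an entry and under appending a $1$. By downward induction on the sum, $E_wp(\lambda)=0$ for all $\lambda\in\mathcal D$ with $|\lambda|\le n$.

Taking $\lambda=(2,1,2,2,1)$ gives $w(2)=p(3,1,2,2,1)/p(2,2,2,2,1)$. So $w$ does not depend on $n$. Since $n$ can be arbitrarily large, $E_wp=0$ on all of $\mathcal D$. Lemma 1c), with $r=2$, gives a common type on $\mathbb N^k$ for all finite $k$ with $5\le k\le T^*$. Lemma 2 extends it to $k\le4$. ∎
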